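# A short proof of strong convergence of the hybrid gradient projection method for a generalized equilibrium problem in a Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Farid, Irfan, Khan and Khan stated a strong convergence theorem for a hybrid method that finds a common solution of a generalized equilibrium problem, a variational inequality and a fixed point problem in a 2-uniformly convex and uniformly smooth Banach space. We give a short proof, in which the residual estimates come from evaluating one affine function at three points. We assume that the resolvent parameters $t_n$ do not tend to zero. The printed statement has no such condition, although its proof uses the stronger one $\liminf t_n>0$. We show that the printed statement fails for every sequence $t_n\to0$, so our proof covers all the sequences for which it is true.

**Keywords:** hybrid projection method; generalized equilibrium problem; variational inequality; relatively nonexpansive mapping; three-point identity

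## 1 Introduction

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, and $K\subset X$ is nonempty, closed and convex. Given $G,\xi:K\times K\to\mathbf R$, the generalized equilibrium problem (GEP) asks for $p\in K$ with

$$G(p,v)+\xi(v,p)-\xi(p,p)\ge0\quad\text{for all }v\in K.\tag{1.1}$$

The case $\xi=0$ is the equilibrium problem of Blum and Oettli [1]. Given $S:K\to X^*$, the variational inequality problem (VIP) asks for $p\in K$ with

$$\langle v-p,Sp\rangle\ge0\quad\text{for all }v\in K.\tag{1.2}$$

Given $T:K\to K$, the fixed point problem asks for $p\in K$ with

$$Tp=p.\tag{1.3}$$

We write $\Gamma$ for the set of common solutions of (1.1)–(1.3).

The mapping $S$ is *monotone* if $\langle a-b,Sa-Sb\rangle\ge0$ for all $a,b\in K$. It is *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if this pairing is at least $\gamma\|Sa-Sb\|^2$. In that case $S$ is monotone and $1/\gamma$-Lipschitz.

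The hybrid method goes back to Haugazeau [2]. Banach space versions were developed by Kamimura and Takahashi [3], Bauschke and Combettes [4], and Matsushita and Takahashi [5]. An abstract form is given in [6, Proposition 2.5]. In 2009, Takahashi and Zembayashi [7] applied the method to an equilibrium problem together with a relatively nonexpansive mapping. In 2015, Nakajo [8] combined it with a gradient projection step.

In 2017, Farid et al. [9, Theorem 3.1] merged the last two schemes and asserted strong convergence to the generalized projection of the initial point onto $\Gamma$. Their argument uses two conditions that are missing from the statement: $\liminf t_n>0$, and $\|Sv\|\le\|Sv-Sp\|$ for $v\in K$, $p\in\Gamma$. It also treats the sets $Q_n$ below as nested, which their definition does not provide. We need only $t_n\not\to0$, and this condition cannot be weakened (Proposition 3.1).

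Our aim is a simpler proof. The usual way to control $T$ in such schemes is to apply a uniform convexity inequality in $X^*$ to a dual average, and then to return to $X$ by uniform continuity of the inverse duality mapping. The resolvent and the gradient step are handled by further lemmas. See [7, 9, 10] and, for a Bregman version from 2026, [11, Lemmas 4.4 and 4.5]. Abstract convergence principles such as those in [4, 6] leave these estimates to be proved. We replace them by two observations.

1. Expanding about the resolvent point $u_n$, instead of the dual average $y_n$, turns the uniform convexity argument into an identity, displayed in (3.4).
2. The set $P_n$ is cut out by an affine function. Comparing its values at $x_n$, at $x_{n+1}$ and at a solution shows that all residuals vanish; see (3.7).

Several ingredients are known. Steps 2 and 5 of the proof are the standard hybrid argument [3–6], arranged so that one weak cluster point suffices. Step 4 uses Minty's argument [12]. Comparing the value of a separating affine function with its slope is familiar from projective splitting [13]. Inequality (3.3) appears in [9]. To our knowledge, the corresponding term in $P_n$ and its use for monotone Lipschitz operators are due to Nakajo [8]. All these steps are proved in full below.

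## 2 Preliminaries

From now on $X$ is 2-uniformly convex and uniformly smooth. We use the following textbook facts. The space $X$ is reflexive. The normalized duality mapping $J:X\to X^*$, determined by $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$, is a bijection and is uniformly continuous on bounded sets. The derivative of $\|\cdot\|^2$ is $2J$.

Put $\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2$. For a smooth space, 2-uniform convexity is equivalent to the existence of $c_1>0$ with $\|b+v\|^2\ge\|b\|^2+2\langle v,Jb\rangle+c_1\|v\|^2$ for all $b,v$ (Xu [14]). This inequality defines the constant $c_1$ in the theorem of [9], and it can be rewritten as

$$\phi(a,b)\ge c_1\|a-b\|^2.\tag{2.1}$$

Taking $b=0$ shows that $c_1\le1$. Expanding the definition of $\phi$ gives the well-known three-point identity

$$\phi(v,b)-\phi(v,a)=\phi(a,b)+2\langle v-a,Ja-Jb\rangle.\tag{2.2}$$

The function $\phi(\cdot,b)$ is continuous, strictly convex and coercive. In particular, it is weakly lower semicontinuous. If it has a unique minimizer on a set $C$, that point is the *generalized projection* $\Pi_Cb$ [15]. For nonempty closed convex $C$ the projection exists by reflexivity, and the first-order condition for a minimum reads

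$$\langle v-\Pi_Cb,\;J\Pi_Cb-Jb\rangle\ge0\quad\text{for all }v\in C.\tag{2.3}$$

A mapping $T:K\to K$ with a fixed point is *relatively nonexpansive* if:

- $\phi(p,Tv)\le\phi(p,v)$ whenever $Tp=p$ and $v\in K$;
- $Tw=w$ whenever $v_n\in K$, $v_n\rightharpoonup w$ and $\|v_n-Tv_n\|\to0$.

The hypotheses on the bifunctions are those of [9].

**Assumption 2.1** For all $u,v\in K$:

(i) $G(u,u)=0$ and $G(u,v)+G(v,u)\le0$;

(ii) $G(\cdot,v)$ is weakly upper semicontinuous, and $G(u,\cdot)$ is convex and lower semicontinuous;

(iii) $\xi$ is weakly continuous on $K\times K$, and $\xi(\cdot,u)$ is convex;

(iv) $\xi(u,u)-\xi(u,v)+\xi(v,v)-\xi(v,u)\ge0$.

Set $F(u,v)=G(u,v)+\xi(v,u)-\xi(u,u)$, so that (1.1) says $F(p,\cdot)\ge0$. By Assumption 2.1, $F(u,u)=0$, $F(u,\cdot)$ is convex, and $F(\cdot,v)$ is weakly upper semicontinuous. Also, $F$ is monotone: $F(u,v)+F(v,u)\le0$.

The next two lemmas serve only to show that the iteration is well defined.

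**Lemma 2.1** (Fan [16]) *For each $v$ in a nonempty subset $K$ of a Hausdorff topological vector space, let $A(v)$ be a closed set. Suppose that some $A(v)$ is compact and that $\operatorname{conv}\{v_1,\dots,v_m\}\subset\bigcup_iA(v_i)$ for all $v_1,\dots,v_m\in K$. Then $\bigcap_{v\in K}A(v)\ne\emptyset$.*

Existence of resolvents is known [1, 7]. We include a direct proof, which uses the auxiliary problem principle (see [17]).

**Lemma 2.2** *Suppose that Assumption 2.1 holds and that (1.1) has a solution $p$. For $y\in X$ and $t>0$ there is exactly one $u\in K$ with*

$$tF(u,v)+\langle v-u,Ju-Jy\rangle\ge0\quad\text{for all }v\in K.$$

*Proof* The sets $A(v)=\{u\in K:\phi(u,y)\le\phi(v,y)+2tF(u,v)\}$ are weakly closed. Since $F(u,p)\le-F(p,u)\le0$, the set $A(p)$ is bounded, hence weakly compact. If $u=\sum\alpha_iv_i$ is a convex combination, then convexity and $F(u,u)=0$ give

$$\phi(u,y)\le\sum\alpha_i\big[\phi(v_i,y)+2tF(u,v_i)\big],$$

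so $u$ lies in some $A(v_i)$. By Lemma 2.1, some $u$ lies in every $A(v)$. For $v\in K$ and $0<s\le1$, the relation $u\in A(u+s(v-u))$ gives

$$0\le\phi(u+s(v-u),y)-\phi(u,y)+2stF(u,v).$$

Dividing by $2s$ and letting $s\to0$ yields the required inequality.

If $u'$ is another solution, test each inequality at the other solution and add. Monotonicity of $F$ gives $\phi(u,u')+\phi(u',u)=2\langle u-u',Ju-Ju'\rangle\le0$, so $u=u'$. □

## 3 Main result

**Theorem 3.1** *Let $K$ be a nonempty closed convex subset of a 2-uniformly convex and uniformly smooth Banach space $X$. Let $S:K\to X^*$ be monotone and $L$-Lipschitz, let $G,\xi$ satisfy Assumption 2.1, and let $T:K\to K$ be relatively nonexpansive. Assume $\Gamma\neq\emptyset$. Let $\lambda_n>0$, $\theta_n\in[0,1]$ and $t_n>0$ satisfy*

(i) $0<\liminf\lambda_n\le\limsup\lambda_n<c_1/(2L)$;

(ii) $\limsup\theta_n<1$;

(iii) $t_n\not\to0$.

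*Starting from $x_0=x\in K$, define*

$$
\begin{aligned}
&z_n=\Pi_KJ^{-1}(Jx_n-\lambda_nSx_n),\\
&y_n=J^{-1}\big(\theta_nJx_n+(1-\theta_n)JTz_n\big),\\
&u_n\in K\ \text{ with }\ G(u_n,v)+\xi(v,u_n)-\xi(u_n,u_n)+\tfrac1{t_n}\langle v-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall v\in K,\\
&P_n=\{v\in K:\phi(v,u_n)\le\phi(v,x_n)-(1-\theta_n)\phi(z_n,x_n)-2(1-\theta_n)\lambda_n\langle z_n-v,Sx_n-Sz_n\rangle\},\\
&Q_n=\{v\in K:\langle x_n-v,Jx-Jx_n\rangle\ge0\},\\
&x_{n+1}=\Pi_{P_n\cap Q_n}x.
\end{aligned}
$$

*Then $\{x_n\}$ is well defined and converges strongly to $\Pi_\Gamma x$.*

*Proof* Suppose $x_n\in K$ has been constructed. By (2.3) and Lemma 2.2, the points $z_n,y_n,u_n$ are well defined, and for all $v\in K$,

$$\langle v-z_n,Jz_n-Jx_n+\lambda_nSx_n\rangle\ge0,\tag{3.1}$$

$$t_nF(u_n,v)+\langle v-u_n,Ju_n-Jy_n\rangle\ge0.\tag{3.2}$$

We have $P_n=\{v\in K:h_n(v)\ge0\}$, where

$$h_n(v)=\phi(v,x_n)-\phi(v,u_n)-(1-\theta_n)\big[\phi(z_n,x_n)+2\lambda_n\langle z_n-v,Sx_n-Sz_n\rangle\big].$$

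The terms $\|v\|^2$ cancel, so $h_n$ is affine:

$$h_n(v)-h_n(x_n)=2\langle v-x_n,g_n\rangle,\qquad g_n=Ju_n-Jx_n+(1-\theta_n)\lambda_n(Sx_n-Sz_n).$$

In particular, $P_n\cap Q_n$ is closed and convex. Below, $p$ is an arbitrary point of $\Gamma$.

*Step 1: a lower bound for $h_n(p)$.* Monotonicity gives $\langle z_n-p,Sz_n\rangle\ge0$ and $F(u_n,p)\le0$. Hence (3.1) and (3.2) with $v=p$ yield

$$\langle p-z_n,Jz_n-Jx_n\rangle\ge\lambda_n\langle z_n-p,Sx_n-Sz_n\rangle,\qquad\langle p-u_n,Ju_n-Jy_n\rangle\ge0.$$

By the first inequality and (2.2),

$$\phi(p,Tz_n)\le\phi(p,z_n)\le\phi(p,x_n)-\big[\phi(z_n,x_n)+2\lambda_n\langle z_n-p,Sx_n-Sz_n\rangle\big].\tag{3.3}$$

Insert this into $h_n(p)$, and apply (2.2) with $a=u_n$, once for $b=x_n$ and once for $b=Tz_n$:

$$
\begin{aligned}
h_n(p)&\ge\theta_n\phi(p,x_n)+(1-\theta_n)\phi(p,Tz_n)-\phi(p,u_n)\\
&=\theta_n\phi(u_n,x_n)+(1-\theta_n)\phi(u_n,Tz_n)+2\langle p-u_n,Ju_n-Jy_n\rangle\\
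&\ge(1-\theta_n)c_1\|u_n-Tz_n\|^2.
\end{aligned}\tag{3.4}
$$

In particular, $\Gamma\subset P_n$.

*Step 2: the sequence exists, and $x_{n+1}-x_n\to0$.* We have $\Gamma\subset K=Q_0$. If $\Gamma\subset Q_n$, then $x_{n+1}$ exists, and (2.3) gives $\Gamma\subset P_n\cap Q_n\subset Q_{n+1}$. So the whole sequence is defined, and $\Gamma\subset Q_n$ for all $n$. By (2.2),

$$\phi(v,x_n)+\phi(x_n,x)\le\phi(v,x)\quad\text{for all }v\in Q_n.\tag{3.5}$$

Taking $v=p$ shows that $\{\phi(x_n,x)\}$ is bounded, and so is $\{x_n\}$. Taking $v=x_{n+1}$ shows that $\phi(x_n,x)$ increases to a finite limit $\ell$ and that $\phi(x_{n+1},x_n)\to0$. Thus $x_{n+1}-x_n\to0$ by (2.1).

*Step 3: the residuals vanish.* Put $r_n=\max\{\|u_n-x_n\|,\|z_n-x_n\|\}$. By (i) and (ii), there is $\delta>0$ such that $\delta\le(1-\theta_n)(c_1-2L\lambda_n)$ for all large $n$. For such $n$, (2.1) and the Lipschitz condition give

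$$-h_n(x_n)\ge c_1\|u_n-x_n\|^2+(1-\theta_n)(c_1-2L\lambda_n)\|z_n-x_n\|^2\ge\delta r_n^2.\tag{3.6}$$

Add (3.6) first to $h_n(x_{n+1})\ge0$ and then to (3.4). Since $h_n$ is affine, we obtain

$$\delta r_n^2\le2\langle x_{n+1}-x_n,g_n\rangle,\qquad\delta\|u_n-Tz_n\|^2\le2\langle p-x_n,g_n\rangle.\tag{3.7}$$

Now $\|g_n\|\le\|u_n\|+\|x_n\|+L\lambda_nr_n\le M(1+r_n)$ for some constant $M$. The first inequality in (3.7) therefore gives $r_n^2/(1+r_n)\to0$, that is, $r_n\to0$. Then $g_n\to0$, because $J$ is uniformly continuous on bounded sets. The second inequality now gives $u_n-Tz_n\to0$.

So the four sequences $x_n,z_n,u_n,Tz_n$ are bounded, and their mutual differences tend to $0$. The same holds for their images under $J$. Since $Jy_n$ is a convex combination of $Jx_n$ and $JTz_n$, we also have $Ju_n-Jy_n\to0$.

*Step 4: some weak cluster point lies in $\Gamma$.* By (iii) and reflexivity, there is a subsequence along which $t_n$ is bounded away from $0$ and $x_n\rightharpoonup w\in K$. In this step all limits are taken along that subsequence. By Step 3, $z_n\rightharpoonup w$, $u_n\rightharpoonup w$ and $z_n-Tz_n\to0$. Hence $Tw=w$.

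Let $v\in K$. By (3.2), $F(w,v)\ge\limsup F(u_n,v)\ge0$, so $w$ solves (1.1). By monotonicity and (3.1),

$$\langle v-z_n,Sv\rangle\ge\langle v-z_n,Sz_n\rangle\ge\big\langle v-z_n,\;Sz_n-Sx_n-\lambda_n^{-1}(Jz_n-Jx_n)\big\rangle\to0.$$

Thus $\langle v-w,Sv\rangle\ge0$ for all $v\in K$. Replace $v$ by $w+s(v-w)$, divide by $s$, and let $s\downarrow0$. This gives $\langle v-w,Sw\rangle\ge0$, so $w\in\Gamma$.

*Step 5: the whole sequence converges.* Weak lower semicontinuity gives $\phi(w,x)\le\ell$. Since $w\in\Gamma\subset Q_n$ for every $n$, (3.5) yields

$$c_1\|w-x_n\|^2\le\phi(w,x_n)\le\ell-\phi(x_n,x)\to0.$$

Finally, letting $n\to\infty$ in (3.5) with $v=p$ gives $\phi(p,w)+\phi(w,x)\le\phi(p,x)$ for every $p\in\Gamma$. So $w$ is the unique minimizer of $\phi(\cdot,x)$ on $\Gamma$, that is, $w=\Pi_\Gamma x$. □

The theorem of Farid et al. is a special case.

**Corollary 3.1** ([9, Theorem 3.1], with $t_n\not\to0$) *Let $X,K,G,\xi,T$ be as in Theorem 3.1. Let $S$ be $\gamma$-inverse strongly monotone with $\gamma\in(0,1)$, and assume $\Gamma\ne\emptyset$. Let $\lambda_n>0$ and $\theta_n\in(0,1)$ satisfy*

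$$0<\liminf\lambda_n\le\limsup\lambda_n<\frac{c_1^2\gamma}{2},\qquad0<\liminf\theta_n\le\limsup\theta_n<1.$$

*If $t_n>0$ and $t_n\not\to0$, then the sequence $\{x_n\}$ of Theorem 3.1 converges strongly to $\Pi_\Gamma x$.*

*Proof* Take $L=1/\gamma$. Since $c_1\le1$, we have $c_1^2\gamma/2\le c_1/(2L)$. □

The two corollaries in [9] are the cases $\xi=0$ and $G=\xi=0$. In the second case $u_n=\Pi_Ky_n$ does not depend on $t_n$, so no condition on $t_n$ is needed.

The rest of this section is not part of the convergence proof. It shows that the condition $t_n\not\to0$ is forced.

**Example 3.1** Take $X=\mathbf R$, $K=[-1,1]$, $S=0$, $T=I$, $\xi=0$, $G(u,v)=v-u$, $x=1$ and $t_n=2^{-n}$. Then $\Gamma=\{-1\}$ and $z_n=y_n=x_n$. If $x_n=2^{-n}$, then $u_n=0$ and $P_n=[-1,x_n/2]\subset Q_n$, so $x_{n+1}=2^{-n-1}$. Hence $x_n\to0\notin\Gamma$, although all the printed hypotheses of [9, Theorem 3.1] hold for any admissible $\lambda_n,\theta_n$.

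After a change of norm, the same example works for every null sequence.

**Proposition 3.1** *Let $t_n>0$ and $t_n\to0$. Then there are a two-dimensional space $X$ and data satisfying all the other hypotheses of Corollary 3.1 for which $\{x_n\}$ stays at positive distance from $\Gamma$.*

*Proof* Put $\rho_0=1$, $\rho_{n+1}=\rho_n^2/160$, $\tau_n=\sup_{k\ge n}t_k$ and $\varepsilon=1/(2\tau_0)$. Let $\mu$ be the probability measure that spreads mass $1/2$ uniformly over $[2,3]$ and, for each $n\ge0$, mass $\varepsilon(\tau_n-\tau_{n+1})$ uniformly over $[-\rho_{n+1},-\rho_{n+2}]$. Then $\mu([-\rho_{n+1},0])\ge\varepsilon t_n$. Let $X=\mathbf R^2$ with

$$\|(a,b)\|^2=a^2+b^2+N(a,b)^2,\qquad N(a,b)=\int|a-\sigma b|\,d\mu(\sigma).$$

Since $\mu$ has no atoms, the seminorm $N$ is differentiable away from the origin. So $X$ is smooth, and uniformly smooth because it is finite-dimensional. Since $N^2$ is convex, $\phi$ dominates the squared Euclidean distance, so $X$ is 2-uniformly convex.

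Let $K=[-1,1]\times\{1\}$, identified with $[-1,1]$, and put $m(s)=N(s,1)$. On $K$ we have $1/2\le m\le4$ and $m'(s)=2\mu((-\infty,s])-1$. The first coordinate of $J(s,1)$ is $j(s)=s+m(s)m'(s)$. This function is absolutely continuous, with $|j|\le5$ and $j'\ge1+d\mu/ds$ almost everywhere. Since $\phi(v,u)=2\int_u^v(j(s)-j(u))\,ds$ for $u,v\in K$, it follows that

$$(v-u)^2\le\phi(v,u)\le20|v-u|,\qquad j(0)-j(-\rho_{n+1})\ge\varepsilon t_n.\tag{3.8}$$

Take $S=0$, $T=I$, $\xi=0$, $G(u,v)=\varepsilon(v-u)$, $x=1$, and any admissible $\gamma,\lambda_n,\theta_n$. Then $\Gamma=\{-1\}$, $z_n=y_n=x_n$, and $P_n=\{v\in K:\phi(v,u_n)\le\phi(v,x_n)\}$. We show by induction that $x_n\ge\rho_n$. This holds for $n=0$.

Suppose $x_n\ge\rho_n$. By (3.8), the equation $j(u)=j(x_n)-\varepsilon t_n$ has a root in $[-\rho_{n+1},x_n]$. This root satisfies (3.2), so it is $u_n$. If $u_n\ge\rho_{n+1}$, then $\rho_{n+1}\in P_n$ by (2.2) and the monotonicity of $j$. Otherwise (3.8) gives

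$$\phi(\rho_{n+1},u_n)\le40\rho_{n+1}=\rho_n^2/4\le(x_n-\rho_{n+1})^2\le\phi(\rho_{n+1},x_n),$$

and again $\rho_{n+1}\in P_n$. Moreover, $\rho_{n+1}\in[-1,x_n]\subset Q_n$. As $\phi(\cdot,1)$ is strictly decreasing on $K$, we conclude that $x_{n+1}=\max(P_n\cap Q_n)\ge\rho_{n+1}$. Thus $x_n>0$ for all $n$, while $\Gamma=\{-1\}$. □

## 4 Conclusion

We have proved the convergence theorem of [9] for every parameter sequence with $t_n\not\to0$, and shown that it fails for every other one. The convergence argument rests on the inequality defining $c_1$, the three-point identity and elementary facts about $J$ and weak compactness. Fan's lemma is used only to produce $u_n$.

The proof needs no uniform convexity inequality in $X^*$, no continuity of $J^{-1}$, no auxiliary functional on $X\times X^*$ and no maximal monotonicity theorem. Nor does it need firm nonexpansiveness of the resolvent, or closedness and convexity of the solution sets. It applies without change to monotone Lipschitz operators and allows $\theta_n=0$.
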